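# Connectedness of Images under Random Noise and Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tolerant tester copes with noise by absorbing it into its error, so its accuracy is limited by the noise rate. We ask whether this limit can be passed when the noise is random. Every pixel of an $n\times n$ image is flipped once, independently, with probability $\eta$. An algorithm queries the noisy copy and must approximate the distance from the *original* image to a property within $\epsilon\ll\eta$.

For half-planes and convexity, this is easy. For connectedness, we show that it is possible with a number of queries independent of $n$, but that this number is $\exp(\Theta(\eta/\epsilon^2))$ for $\eta\le1/4$. Thus the complexity jumps from polynomial to exponential when $\epsilon$ falls a constant factor below $\eta$. Testing whether the original image is connected or $\epsilon$-far from connected takes $\exp(\tilde\Theta(1/\epsilon))$ queries at every fixed noise rate.

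We also determine what happens when the algorithm sees only uniformly random pixels of the original. Distance approximation then takes $n^{2-\Theta(\epsilon^2)}$ samples, and testing takes $n^{2-\Theta(\epsilon)}$. All lower bounds are unconditional and allow two-sided error.

## 1 Introduction

An image usually reaches an algorithm through an imperfect sensor, while the questions we ask concern the scene in front of the sensor. Property testing of images [17] shows that many such questions can be answered from a few pixels. Tolerant testing [16] allows some of the pixels to be wrong.

Berman, Murzabulatov and Raskhodnikova [3] gave tolerant testers for being a half-plane, convexity and connectedness. Their algorithms approximate the distance to each property within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ pixels. If an $\eta$ fraction of the pixels is corrupted, the output is within $\epsilon+\eta$ of the distance for the original image. Against an adversary, a loss of order $\eta$ is unavoidable. Random errors, however, tend to average out. *Can an algorithm see through random noise that is much heavier than the accuracy it is asked for?*

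For two of the three properties, the answer is immediate. There are only $2^{o(n^2)}$ convex images. By Hoeffding's inequality and a union bound, with high probability the noise changes the distance to each of them from $d$ to $\eta+(1-2\eta)d+o(1)$. So one can run the algorithms of [3] for half-planes or convexity with accuracy $(1-2\eta)\epsilon/2$ and invert this map. Connectedness is different: noise cuts thin wires and bridges thin gaps, and one cannot tell which cuts and bridges were there before.

Connectedness is also the only property in [3] whose algorithm samples blocks rather than independent pixels. Whether blocks are necessary turns out to be a closely related question.

**Our results.** Table 1 summarizes the answers.

| Task | Noiseless queries (earlier work) | Queries to a noisy copy | Uniform samples |
|---|---|---|---|
| Distance approximation | $O(\epsilon^{-4})$ [3] | $\exp(\Theta(\eta/\epsilon^2))$ | $n^{2-\Theta(\epsilon^2)}$ |
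| Testing | $\tilde O(\epsilon^{-3/2})$ [4] | $\exp(\tilde\Theta(1/\epsilon))$ | $n^{2-\Theta(\epsilon)}$ |

*Table 1: Connectedness, for sufficiently large $n$. The first noisy bound assumes $\eta\le 1/4$ and $\epsilon\le c\eta$ for a constant $c$. The second treats $\eta$ as fixed.*

The algorithm of [3] reaches accuracy $2\eta$ with $O(\eta^{-4})$ queries by ignoring the noise. We show that accuracy $c\eta$ requires $\exp(\Omega(1/\eta))$ queries. For algorithms with a subexponential budget, random noise is therefore as harmful as adversarial noise, up to a constant factor. Our bounds also show that, under noise, distance approximation is superpolynomially harder than testing.

The algorithms estimate low-degree polynomials in the pixels of small squares. Most of the work is in the lower bounds. For distance approximation, we build two distributions on images of side $O(k)$ that agree on every set of $\Omega(k^2)$ pixels, although their distances to connectedness differ by $\Omega(k)$ pixels.

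For testing, one of the distributions must consist of exactly connected images. The obstacle is planarity: wires cannot cross, and can only shift sideways. We overcome it by sharing a parity among many integers whose partial sums stay small (Lemma 5.4).

**Comparison to other related work.** We know of no earlier study of testing image connectedness from a noisy copy. In the noisy query model for graph connectivity [14], repeating a query gives a fresh answer. Here it does not. Inverting the noise operator, as our algorithms do, is standard, for example in population recovery [7]. General conversions of testers into sample-based ones [9, 13] give bounds of the form $n^{2-\mathrm{poly}(\epsilon)}$, without identifying the exponent.

Our constructions use several known ideas.

- Hiding a coset of a sparse linear system comes from [2, 5].
- Expressing vertex cover by the cost of connecting a planar figure goes back to Garey and Johnson [11].
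- Bounding a connection cost by counting components at all scales is as in [6].
- Minsky and Papert [15] reduced parity to connectedness, and Ambainis et al. [1] embedded walks of small height in grid connectivity to prove quantum lower bounds. Both concern exact decision.
- Lemma 5.4 combines band-limited noise, which Vatedka, Kashyap and Thangaraj [19] used to hide a parity in an integer sum, with a binary tree as in private counting [8].

**Open questions.** For testing under noise, our exponents differ by a polylogarithmic factor, and we do not determine their dependence on $\eta$. It would also be interesting to interpolate between the two rows of Table 1 for $(\epsilon_1,\epsilon_2)$-tolerant testing.

**Organization.** Section 2 fixes notation, and Section 3 develops tools common to both tasks. Sections 4 and 5 treat distance approximation and testing. Each gives the algorithms first and then the lower bounds.

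## 2 Definitions and Notation

We write $[k]=\{1,\dots,k\}$. The size of a minimum vertex cover of a graph $G$ is $\mathrm{vc}(G)$.

**Image representation.** An image is an $n\times n$ matrix of black and white pixels, with coordinates starting at 0. Two pixels are *adjacent* if their $\ell_1$ distance is 1. An image is *connected* if its black pixels induce a connected graph, and $\mathcal C$ is the set of connected images. A set of pixels is *8-connected* if it is connected when diagonal steps are also allowed.

As in [3], the rows and columns with index divisible by $r$ form a grid. An *$r$-square* is an $(r-1)\times(r-1)$ subimage enclosed by this grid, and its *frame* is the ring of grid pixels around it. A square is *border-connected* if its black pixels, together with the whole frame, form a connected set. This property is denoted $\mathcal C'$.

**Distance to a property.** $\mathrm{Dist}(M,\mathcal P)$ is the least number of pixel changes that puts $M$ in $\mathcal P$. Dividing by the number of pixels gives $\mathrm{dist}(M,\mathcal P)$. An image is *$\epsilon$-far* from $\mathcal P$ if $\mathrm{dist}(M,\mathcal P)\ge\epsilon$.

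**Computational tasks.** An *$\epsilon$-additive distance approximation algorithm* outputs $\mathrm{dist}(M,\mathcal C)\pm\epsilon$. An *$\epsilon$-tester* accepts connected images and rejects $\epsilon$-far ones. Both must succeed with probability at least $2/3$ for every $M$.

**Access to the input.** For $\eta\in(0,1/2)$, an *$\eta$-noisy copy* of $M$ is obtained by flipping each pixel independently with probability $\eta$. The algorithm knows $\eta$ and may query one such copy adaptively. Its success probability is over the noise and its own coins. We set
$$\rho=1-2\eta,\qquad \lambda=\ln(1/\rho).$$
Then $\lambda\ge2\eta$, and $\lambda=\Theta(\eta)$ for $\eta\le1/4$.

A *uniform* algorithm receives independent, uniformly random positions together with their colors in $M$. With $O(pn^2)$ samples it can simulate seeing each pixel independently with probability $p$, failing with probability $o(1)$ as $pn^2\to\infty$.

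Throughout, "large $n$" means large in terms of all other parameters.

## 3 Square Statistics and Random Tilings

For a function $f$ on $r$-squares, let $\bar f(M)$ be its average over the $r$-squares of $M$. We start with a version of the locality lemma of [3].

**Lemma 3.1.** *Let $f(S)=\mathrm{dist}(S,\mathcal C')$. If $n\ge3r^2$, then $|\bar f(M)-\mathrm{dist}(M,\mathcal C)|\le3/r$.*

*Proof.* The squares cover a fraction $\beta\ge1-2/r-2r/n$ of the pixels. Making every square border-connected and all other pixels black connects the image. Hence $\mathrm{dist}(M,\mathcal C)\le\beta\bar f(M)+1-\beta$.

Conversely, all squares of a connected image are border-connected, unless one square contains all black pixels. In that case, $r$ more changes suffice. Hence $\mathrm{dist}(M,\mathcal C)\ge\beta\bar f(M)-r/n^2$. ∎

Encode colors by $\pm1$, and identify each $f$ with the multilinear polynomial that represents it.

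**Lemma 3.2.** *Suppose $f$ has degree at most $D$ and takes values in $[0,F]$ on $r$-squares. Let $\gamma\in(0,F)$ and $B=F\cdot\min\{\rho^{-r^2},(2/\rho)^D\}$. For large $n$, one can estimate $\bar f(M)$ within $\gamma$, with probability at least $2/3$,*

*(a) with $O(r^2B^2/\gamma^2)$ queries to an $\eta$-noisy copy;*

*(b) with $O(n^{2-1/(2D)})$ uniform samples.*

> **Algorithm 1: Estimating $\bar f(M)$ from a noisy copy.**
> 1. Choose $s=\lceil 6B^2/\gamma^2\rceil$ distinct $r$-squares uniformly at random.
> 2. For each of them, read its vector $y$ of noisy pixels and compute $f(y/\rho)$.
> 3. Return the average of these values.

*Proof.* The coordinates of $y/\rho$ are independent, and their means are the true colors. By multilinearity, $f(y/\rho)$ is an unbiased estimate of $f(S)$.

We claim that $|f(y/\rho)|\le B$. First,
$$|f(y/\rho)|=\Big|\sum_x f(x)\prod_u\frac{1+x_uy_u/\rho}{2}\Big|\le F\rho^{-r^2},$$
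where $x$ ranges over all colorings of the square, because $\frac12|1+1/\rho|+\frac12|1-1/\rho|=1/\rho$. Second, $t\mapsto f(ty)$ has degree at most $D$ and is bounded by $F$ on $[-1,1]$. The extremal property of Chebyshev polynomials gives
$$|f(ty)|\le F(2t)^D\qquad\text{for } t\ge1.\tag{1}$$
So the output is unbiased and has variance at most $(B^2+F^2)/s\le\gamma^2/3$. Chebyshev's inequality proves (a).

For (b), observe each pixel with probability $p=2n^{-1/(2D)}$, and put $y_u=0$ for unobserved pixels. Then $f(y/p)$ is unbiased. By (1), which still applies, it is bounded by $F\sqrt n$. Its average over all $\Theta(n^2/r^2)$ squares has variance $O(F^2r^2/n)=o(1)$. ∎

We now turn to lower bounds. A *tile* is a rectangular image with a black border. For a distribution $\mu$ on tiles of a fixed size, the *$\mu$-tiling* packs independent samples from $\mu$ side by side into the image and makes the leftover pixels black.

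**Lemma 3.3.** *Suppose an algorithm distinguishes the $\mu_0$-tiling from the $\mu_1$-tiling with advantage at least $1/4$.*

*(a) If the algorithm queries a noisy copy, and the noisy versions of $\mu_0,\mu_1$ have total variation distance at most $\theta$, then it makes at least $1/(4\theta)$ queries.*

*(b) If the algorithm is uniform, $n$ is large, and $\mu_0,\mu_1$ have the same marginal on every set of $D$ pixels, then it takes more than $n^{2-3/D}$ samples.*

*Proof.* (a) Answer each query with the entire noisy tile. Tiles are independent and identically distributed, so $q$ queries give advantage at most $q\theta$.

(b) Let a tile have $a$ pixels, and suppose there are $s\le n^{2-3/D}$ samples. Some tile receives more than $D$ samples with probability at most $(n^2/a)(sa/n^2)^{D+1}\le a^D/n=o(1)$. Otherwise the two views have the same distribution. ∎

To bound $\theta$, we use the following standard coupling.

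**Remark 3.4 (Exposure).** If $P_0,P_1$ have total variation distance at most $\beta$, then $P_b=(1-\beta)Q+\beta Q_b$ for some distributions $Q,Q_0,Q_1$. So a sample from $P_b$ can be generated by first tossing a coin independent of $b$. With probability $\beta$ the bit $b$ is *exposed*. Otherwise the sample is generated without looking at $b$.

## 4 Distance Approximation to the Nearest Connected Image

**Theorem 4.1.** *There is a constant $c>0$ such that, for large $n$, $\epsilon$-additive distance approximation for connectedness has*

*(a) query complexity $\exp(\Theta(\lambda/\epsilon^2))$ on an $\eta$-noisy copy, for all $\eta\in(0,1/2)$ and $\epsilon\le c\eta$;*

*(b) uniform sample complexity $n^{2-\Theta(\epsilon^2)}$, for all $\epsilon\le c$.*

*All hidden constants are absolute.*

**The algorithms.** Let $r=\lceil6/\epsilon\rceil$ and $f(S)=\mathrm{dist}(S,\mathcal C')$. Apply Lemma 3.2 with $F=1$, $D=r^2$ and $\gamma=\epsilon/2$. By Lemma 3.1, the total error is at most $\epsilon$.

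**Query and sample complexity.** The number of queries is $O(\epsilon^{-4}e^{2\lambda r^2})$. This is $\exp(O(\lambda/\epsilon^2))$ because $\lambda\ge\epsilon$. The number of uniform samples is $n^{2-\Omega(\epsilon^2)}$.

The rest of the section proves the lower bounds.

### 4.1 Punctured meshes

Let $R\equiv1\pmod 8$. The *mesh* is the $R\times R$ tile in which a pixel is black iff at least one of its coordinates is even. A *segment* is a horizontal or vertical piece of length 8 between neighboring points of $(8\mathbb Z)^2$.

Let $G$ be a graph of maximum degree 3, drawn away from the border of the mesh. Its vertices are points of $(8\mathbb Z)^2$. Its edges are paths of segments that meet only at common endpoints. Call the segments in the drawing *used*.

For each edge of $G$, choose one of its segments, and whiten the two pixels that are adjacent to the midpoint of this segment but not on the segment. A *hole* is a pixel of the drawing with both coordinates even, other than a chosen midpoint.

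Let $H$ be the graph on the holes in which consecutive holes along an edge are adjacent. An edge of $G$ with $L$ segments becomes a path of $4L-1$ edges in $H$. For a set $U$ of holes, let $P_U$ be the tile obtained by also whitening every hole outside $U$.

**Lemma 4.2.** *If $M$ is a tiling by $P_{U_1},\dots,P_{U_m}$, then $\mathrm{Dist}(M,\mathcal C)=\sum_j\mathrm{vc}(H-U_j)$.*

*Proof.* For the upper bound, it suffices to show that $P_U$ is connected when $U$ is a vertex cover of $H$.

The black pixels inside each 8-square form a connected set. Two neighboring squares are joined through the segment between them. This is clear for an unused segment. A used segment has two interior holes that are adjacent in $H$. One of them is black, and it is adjacent to black pixels of both squares. So one component contains all black pixels inside squares, all black holes in the interiors of segments, and the interiors of all unused segments.

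Every point of $(8\mathbb Z)^2$ is an endpoint of an unused segment, so it lies in this component if it is black. The remaining black pixels form the *runs* between consecutive holes, and each run has a black hole at one end. Thus $P_U$ is connected.

For the lower bound, let $M'$ be a nearest connected image. It has more than three black pixels, since filling all holes is cheaper than erasing all but three black pixels. For each edge of $H-U_j$, the corresponding run is a component of $M$ with at most three pixels. Therefore $M'$ differs from $M$ at some pixel in or adjacent to that run.

A pixel is within distance 1 of two different runs only if it is a hole or a corner pixel of an 8-square. In both cases, all these runs end at a common hole. So every changed pixel can be assigned one hole that covers all runs within distance 1 of it. The assigned holes cover every $H-U_j$. ∎

### 4.2 Encoding a linear system

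We use Gallager's theorem on low-density parity-check codes [10]. There is $\delta>0$ such that, for all large $k$ divisible by 6, some matrix $A\in\mathbb F_2^{k\times k/2}$ has three ones per row, has six ones per column, and has no linearly dependent set of fewer than $\delta k$ rows.

Let $V$ be the column space of $A$. For $y\in\mathbb F_2^{k\times k}$, let $z(y)\in\mathbb F_2^k$ be its vector of row sums. Let $\Delta(y)$ be the Hamming distance from $z(y)$ to $V$.

**Lemma 4.3.** *There are tiles $P(y)$ of side $R=O(k)$, one for each $y\in\mathbb F_2^{k\times k}$, and a number $\kappa$, with the following properties.*

1. *Each bit $y_{ij}$ has its own pair of pixels, colored (black, white) or (white, black) according to its value. No other pixel depends on $y$.*
2. *A tiling by $P(y^1),\dots,P(y^m)$ has absolute distance $\sum_j(\kappa+\Delta(y^j))$ from $\mathcal C$.*

*Proof.* Consider the following equations over $\mathbb F_2$ in the unknowns $x\in\mathbb F_2^{k/2}$, $s_{ij}$ and $v_{ij}$:
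$$s_{i0}=(Ax)_i,\qquad s_{ij}=s_{i,j-1}+v_{ij},\qquad v_{ij}=y_{ij},\qquad s_{ik}=0\qquad(i,j\in[k]).$$
For fixed $x$, all equations with first index $i$ can be satisfied if $(Ax)_i=z(y)_i$. Otherwise the best one can do is to satisfy all but one. So the minimum number of violated equations is $\Delta(y)$.

*From equations to a graph.* Replace each equation by one clause for each assignment to its variables that violates it. For $v_{ij}=y_{ij}$, include both unit clauses $(v_{ij})$ and $(\neg v_{ij})$, so that the formula does not depend on $y$.

Let $G_0$ have a vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or are opposite literals. The degrees are bounded. Call the vertices of the unit clauses $(v_{ij})$ and $(\neg v_{ij})$ *switches*. Each switch has degree 3.

Let $U(y)$ contain, for each $(i,j)$, the switch that is false when $v_{ij}=y_{ij}$. The independence number of $G_0-U(y)$ is the maximum number of remaining clauses that can be satisfied together. Hence $\mathrm{vc}(G_0-U(y))$ equals $\Delta(y)$ plus a number independent of $y$.

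*Layout.* Divide the plane into square cells. Place the clauses of the equations with indices $(i,j)$ in the cell in row $i$ and column $j$, where $0\le j\le k$. All edges join equal or neighboring cells, except for the $O(k)$ edges between occurrences of $x$-variables. Those have both ends in column 0.

Give each such edge its own column to the left of column 0. Route it along the row of one endpoint, then along its column, and then along the row of the other endpoint. This draws $G_0$ in $O(k)\times O(k)$ cells, with $O(1)$ vertices, edge pieces and crossings in each cell.

*Planarization.* We use three standard operations.

- Subdividing an edge twice increases $\mathrm{vc}$ by exactly 1.
- Replacing a vertex by a path on three vertices, and dividing its edges between the two ends, increases $\mathrm{vc}$ by exactly 1.
- Replacing two crossing, vertex-disjoint edges by the fixed planar crossover gadget of Garey, Johnson and Stockmeyer [12, Theorem 2.7] increases $\mathrm{vc}$ by exactly 13.

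Subdivide until each crossing involves two vertex-disjoint edges that have no other crossing and no switch as an endpoint. Replace all crossings by gadgets. Then split the vertices of degree more than 3, respecting the cyclic order of their edges. No switch is split.

The three increments are unchanged if any set of switches is deleted. Only the first operation needs checking. If an endpoint of the subdivided edge is deleted, the two new vertices form a pendant path or an isolated edge, and again contribute exactly 1.

Each cell now holds a plane graph of bounded size and maximum degree 3, with boundedly many edges leaving through its sides. Up to deformation, there are finitely many such pieces. Each can be drawn with disjoint lattice paths on a fine enough lattice. After scaling by a constant, we obtain a drawing as in Section 4.1 with $R=O(k)$.

The graph $H$ of this drawing arises by further double subdivisions, since $4L-1$ is odd. Thus $\mathrm{vc}(H-U(y))=\kappa+\Delta(y)$ for some $\kappa$. Set $P(y)=P_{U(y)}$ and apply Lemma 4.2. ∎

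### 4.3 Wrapping up: proof of Theorem 4.1

We have $|V|\le2^{k/2}$, and a Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. So some $u\in\mathbb F_2^k$ is at distance more than $k/10$ from $V$.

For $b\in\{0,1\}$, let $\mu_b$ be the distribution of $P(y)$, where $y$ is uniform subject to $z(y)\in V+bu$. By Lemma 4.3, the distance from the $\mu_b$-tiling to $\mathcal C$ depends only on $b$. For $n\ge R$, the two relative distances differ by at least $k/(40R^2)=\Omega(1/k)$. Choose $k=\Theta(1/\epsilon)$ so that this exceeds $2\epsilon$. A distance approximation algorithm then distinguishes the two tilings with advantage at least $1/3$.

**Claim 4.4.** *If $Y\subseteq[k]^2$ contains fewer than $\delta k$ complete rows, then the restriction of $y$ to $Y$ is uniform for both values of $b$.*

*Proof.* The corresponding rows of $A$ are linearly independent, so the sums of the complete rows are uniform and independent. Given $z(y)$, the rows of $y$ are independent and uniform subject to their sums. In particular, any proper part of a row is uniform. ∎

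**Uniform samples.** By Claim 4.4, $\mu_0$ and $\mu_1$ agree on every set of fewer than $\delta k^2$ pixels. Lemma 3.3(b) gives the lower bound $n^{2-O(\epsilon^2)}$.

**Noise.** The noisy versions of (black, white) and (white, black) have total variation distance $(1-\eta)^2-\eta^2=\rho$. By Remark 3.4, we can generate the noisy tile by exposing each bit $y_{ij}$ independently with probability $\rho$. By Claim 4.4, the result is independent of $b$ unless at least $\delta k$ rows are completely exposed. Hence
$$\theta\le2^k\rho^{\delta k^2}\le\exp(-\lambda\delta k^2/2).$$
The second inequality holds when $\lambda\delta k\ge2$, which follows from $\epsilon\le c\eta$ for small enough $c$. Lemma 3.3(a) completes the proof of Theorem 4.1. ∎

**Remark 4.5.** The lower bound under noise holds for all $n\ge R$. So if $R\le n\le\exp(c'\lambda/\epsilon^2)$ for a small constant $c'$, the task is impossible even after reading the whole noisy copy.

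The construction also shows that the block side $\Theta(1/\epsilon)$ in [3] is optimal among algorithms that sample a number of random blocks independent of $n$. With probability $1-o(1)$, no tile meets two sampled blocks, and a block with fewer than $\delta k^2$ pixels reveals nothing about $b$.

## 5 Testing Connectedness

**Theorem 5.1.** *The following hold for sufficiently small $\epsilon$ and large $n$.*

*(a) For every fixed $\eta\in(0,1/2)$, $\epsilon$-testing connectedness from an $\eta$-noisy copy can be done with $\exp(O(1/\epsilon))$ queries and requires $\exp\big(\Omega(\epsilon^{-1}\log^{-27}(1/\epsilon))\big)$ queries.*

*(b) The uniform sample complexity of $\epsilon$-testing connectedness is $n^{2-\Theta(\epsilon)}$.*

### 5.1 The testers

Let $r=\lceil6/\epsilon\rceil$. A square has $\Theta(\epsilon^{-2})$ pixels, but we show that a statistic of degree $O(1/\epsilon)$ is enough.

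A *cage* in an $r$-square $S$ consists of a black pixel $u$ and an 8-connected set $W\subseteq S$ of at most $32/\epsilon$ white pixels, such that every path from $u$ to the frame meets $W$.

**Lemma 5.2.** *If $\mathrm{dist}(S,\mathcal C')\ge\epsilon/4$, then $S$ has a cage.*

*Proof.* Work in the union of $S$ and its frame. Let $X_0$ consist of the frame and the black pixels of $S$. Let $X_t$ be the set of pixels within $\ell_1$ distance $t$ of $X_0$, and let $c_t$ be its number of components. An *island of level $t$* is a component of $X_t$ that does not contain the frame. Every island contains a black pixel.

Within a component of $X_t$, one can move between any two pixels of $X_0$ by hops of length at most $2t+1$ between pixels of $X_0$. Each hop can be bridged by blackening at most $2t$ pixels. For $t=1,2,\dots$, we bridge $c_{t-1}-c_t$ hops to join the components that merge at level $t$. This connects $X_0$, so
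$$\mathrm{Dist}(S,\mathcal C')\le\sum_{t\ge1}2t(c_{t-1}-c_t)=2\sum_{t\ge0}(c_t-1).$$
Hence there are at least $\epsilon(r-1)^2/8$ islands over all levels.

For an island $I$ of level $t$, let $\partial I$ be the set of pixels outside $I$ that are adjacent to $I$. They are at distance exactly $t+1$ from $X_0$, so they are white pixels of $S$. A pixel thus belongs to such boundaries at only one level, and to at most four of them. Therefore $\sum_I|\partial I|\le4(r-1)^2$, and some island has $|\partial I|\le32/\epsilon$.

For a finite connected set $I\subset\mathbb Z^2$, the pixels of $\partial I$ that can be joined to infinity while avoiding $I$ form an 8-connected set [18]. This set separates $I$ from infinity, and hence from the frame. Together with a black pixel of $I$, it is a cage. ∎

Let $f(S)$ be the number of cages in $S$. It is a sum of indicators, each depending on $O(1/\epsilon)$ pixels, so its degree is $D=O(1/\epsilon)$. An 8-connected set of $j$ pixels is traced by a walk of at most $2j$ steps. Therefore $f\le F=2^{O(1/\epsilon)}$.

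> **Algorithm 2: Tester for connectedness.**
> 1. Estimate $\bar f(M)$ within $\epsilon/16$, using Lemma 3.2.
> 2. **Accept** if the estimate is below $\epsilon/8$. Otherwise, **reject**.

**Analysis of Algorithm 2.** If $M$ is connected, a square with a cage contains all black pixels of $M$. At most one square does, so $\bar f(M)=o(1)$ as $n\to\infty$.

If $M$ is $\epsilon$-far from $\mathcal C$, then by Lemma 3.1 the average of $\mathrm{dist}(S,\mathcal C')$ is at least $\epsilon/2$. So at least an $\epsilon/4$ fraction of the squares have $\mathrm{dist}(S,\mathcal C')\ge\epsilon/4$. Lemma 5.2 gives $\bar f(M)\ge\epsilon/4$.

**Query and sample complexity.** By Lemma 3.2, the tester uses $\exp(O(1/\epsilon))$ queries for fixed $\eta$, or $n^{2-\Omega(\epsilon)}$ uniform samples.

### 5.2 Shifted wires

For $\sigma\in\{-1,0,1\}^L$, define a horizontally periodic picture with rows $0,\dots,4L+2$ and columns indexed by $\mathbb Z$.

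| Row | Black columns |
|---|---|
| $0$ and $4L+2$ | $0,1,2,3,4 \pmod 8$ |
| $4i+1$, for $0\le i\le L$ | $0\pmod4$ |
| $4i-2$, for $i\in[L]$ | $0,\sigma_i,2\sigma_i\pmod4$ |
| $4i-1$, for $i\in[L]$ | $2\sigma_i\pmod4$ |
| $4i$, for $i\in[L]$ | $2\sigma_i,3\sigma_i,0\pmod4$ |

The inner rows consist of pairwise nonadjacent wires. Wire $a\in\mathbb Z$ passes through row $4i+1$ in column $4(a+\sigma_1+\dots+\sigma_i)$. The first and last rows join the wire ends in columns $8j$ and $8j+4$, for every $j$.

For an integer $w\ge1$, form a tile $Q_w(\sigma)$ as follows. Keep columns $0,\dots,32w$, add two white rows above and two below, and blacken the border. The tile has $O(wL)$ pixels, and each depends on at most one $\sigma_i$.

**Lemma 5.3.** *If $\sum_i\sigma_i$ is odd, then $Q_w(\sigma)$ is connected. If it is even and all partial sums of $\sigma$ lie in $[-w,w]$, then $Q_w(\sigma)$ has at least $w$ components disjoint from its border.*

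*Proof.* The first row joins wires $2j$ and $2j+1$. If the sum is odd, the last row joins wires $2j+1$ and $2j+2$. The periodic picture is then one infinite path. So every black pixel of the tile is connected, within the tile, to its border.

If the sum is even, wires $2j$ and $2j+1$ form a closed loop within columns $8j-4w,\dots,8j+4+4w$. For $w\le j<2w$, this loop is not adjacent to the border. ∎

Changing one pixel lowers the number of components by at most 3. So an image with $m$ components has absolute distance at least $(m-1)/3$ from $\mathcal C$.

**Uniform samples.** Let $\mu_b$ be the distribution of $Q_L(\sigma)$, where $\sigma$ is uniform among the strings in $\{0,1\}^L$ of parity $b$. These distributions agree on any $L-1$ pixels. The $\mu_1$-tiling is connected, and the $\mu_0$-tiling is $\Omega(1/L)$-far from connected. Taking $L=\Theta(1/\epsilon)$ in Lemma 3.3(b) completes the proof of Theorem 5.1(b).

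### 5.3 Sharing a parity with small partial sums

The tiles just used do not withstand noise. Each $\sigma_i$ is displayed on $\Theta(L)$ wires, and a majority vote recovers it. We need far fewer wires, and hence a walk that hides its parity while staying in a much narrower strip.

**Lemma 5.4.** *Let $\ell=2^h$ with $h\ge8$, and let $w=8h^3$. There are distributions $\nu_0,\nu_1$ on $x\in\mathbb Z^\ell$ such that:*

1. *under $\nu_b$, we always have $x_1+\dots+x_\ell\equiv b\pmod2$;*
2. *any $\ell-1$ coordinates have the same joint distribution under $\nu_0$ and $\nu_1$;*
3. *with probability at least $1/2$, all coordinates and all partial sums of $x$ lie in $[-w,w]$.*

*Proof.* Let $a=1/(2h^2)$, and let $g$ be the probability density on $\mathbb R$ proportional to $(\sin(at)/(at))^{2h}$. Its Fourier transform $\hat g(\omega)=\int g(t)e^{\mathrm i\omega t}\,dt$ is a $2h$-fold convolution of functions supported on $[-a,a]$. So it vanishes outside $[-1/h,1/h]$. Poisson summation gives
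$$\sum_{z\in\mathbb Z}g(z-t)\,e^{\mathrm i\omega z}=\hat g(\omega)\,e^{\mathrm i\omega t}\qquad(t\in\mathbb R,\ |\omega|\le\pi).\tag{2}$$
In particular, $z\mapsto g(z-t)$ is a probability distribution on $\mathbb Z$ for every $t$.

Label a complete binary tree of height $h$ with integers, from the top down.

- The root gets label $z$ with probability $(1+(-1)^{z+b})g(z)$. By (2) with $\omega=0$ and $\omega=\pi$, these probabilities sum to 1.
- If a node has label $z$, its left child gets label $z'$ with probability $g(z'-z/2)$, and its right child gets $z-z'$.

Let $x_1,\dots,x_\ell$ be the labels of the leaves. They sum to the root label, which proves item 1.

For item 2, fix frequencies $\xi_1,\dots,\xi_\ell\in\mathbb R$. We claim that every node $v$, with label $z_v$ and height $m$, satisfies
$$\mathbb E\Big[\exp\Big(\mathrm i\sum_{j\text{ below }v}\xi_jx_j\Big)\ \Big|\ z_v\Big]=c_v\,e^{\mathrm i\omega_vz_v},$$
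where $c_v$ and $\omega_v$ do not depend on $z_v$ or $b$. Moreover, if $c_v\ne0$, then $\omega_v$ is within $m/(2h)$, modulo $2\pi$, of every $\xi_j$ with $j$ below $v$.

This is clear for a leaf. Suppose the left and right children of $v$ have parameters $(c',\omega')$ and $(c'',\omega'')$. Choose $\omega\in[-\pi,\pi]$ congruent to $\omega'-\omega''$ modulo $2\pi$. Given the labels of the children, the two subtrees are independent. By (2), the conditional expectation equals
$$c'c''e^{\mathrm i\omega''z_v}\sum_{z'}g(z'-z_v/2)\,e^{\mathrm i\omega z'}=c'c''\,\hat g(\omega)\,e^{\mathrm i(\omega''+\omega/2)z_v}.$$
If this is nonzero, then $|\omega|\le1/h$. So $\omega_v=\omega''+\omega/2$ is within $1/(2h)$ of both $\omega'$ and $\omega''$, modulo $2\pi$. The claim follows by induction.

Now suppose some $\xi_j$ is 0. At the root, either $c_v=0$, or we may take $|\omega_v|\le1/2$. In the second case, $\omega_v+\pi$ is at distance more than $1/h$ from $2\pi\mathbb Z$. By (2),
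$$\mathbb E\,e^{\mathrm i\omega_vz_v}=\sum_zg(z)e^{\mathrm i\omega_vz}+(-1)^b\sum_zg(z)e^{\mathrm i(\omega_v+\pi)z}=\hat g(\omega_v).$$
In both cases, the characteristic function of the coordinates other than $x_j$ does not depend on $b$. This proves item 2.

For item 3, let $K=2/a=4h^2$. Since $\sum_zg(z)=1$, we have $g(0)\le1$, and so $g(t)\le(a|t|)^{-2h}$. For every $t$,
$$\sum_{z:\,|z-t|>K}g(z-t)\le2\cdot4^{-h}\Big(1+\frac K{2h-1}\Big)\le\frac{10h}{\ell^2}.$$
There are $\ell-1$ splits, and the distribution of the root label is at most $2g$ pointwise. So, with probability at least $1-10h(\ell+1)/\ell^2\ge1/2$, the root label lies in $[-K,K]$ and every other label is within $K$ of half its parent's label. All labels then lie in $[-2K,2K]$. A partial sum of $x$ is a sum of at most $h$ labels, so its absolute value is at most $2Kh=w$. ∎

### 5.4 Wrapping up: proof of Theorem 5.1

It remains to prove the lower bound in (a). We turn the shares from Lemma 5.4 into a tile, and then redraw the tile so that the noise almost surely hides a share.

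**From shares to a tile.** Draw $x$ from $\nu_b$, and expand each $x_j$ into $w$ steps. If $|x_j|\le w$, use $|x_j|$ steps equal to the sign of $x_j$, followed by zeros. Otherwise, use one step equal to $x_j\bmod2$, followed by zeros.

This gives a sequence $\sigma$ of length $L=\ell w$ and parity $b$. Consider $Q=Q_w(\sigma)$. By Lemmas 5.3 and 5.4, $Q$ is always connected if $b=1$. If $b=0$, then with probability at least $1/2$ it has at least $w$ components disjoint from its border.

**Redrawing the tile.** Call a pair of adjacent pixels of $Q$ a *link*. A link is *open* if both its pixels are black, or if it is horizontal and its right pixel is white. In the graph of open links, each maximal horizontal run of white pixels is a pendant path attached to the black pixel on its left. So the components of this graph correspond to those of $Q$.

The rows $4i+1$ of $Q$ are fixed. Hence the status of each link depends on at most one share $x_j$, and each share affects at most $Cw^2$ links, for a constant $C$.

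Let $T=\lceil C^2w^4/\eta\rceil$. Multiply all coordinates by $T+1$. On a white background, draw each pixel of $Q$ as a black pixel, and each link as a straight wire of $T$ black pixels between its ends. On each link that is not open, whiten one uniformly random pixel of the wire. The pieces of a cut wire stay attached to its ends, so the components are again preserved. The border remains black. Let $\mu_b$ be the distribution of the resulting tile.

**Distance.** The tile has $O(w^2\ell T^2)$ pixels. The $\mu_1$-tiling is connected. By the law of large numbers, with probability $1-o(1)$ as $n\to\infty$, the $\mu_0$-tiling has relative distance
$$\Omega\Big(\frac1{w\ell T^2}\Big)=\Omega\Big(\frac{\eta^2}{\ell\log^{27}\ell}\Big)$$
from $\mathcal C$. For fixed $\eta$, choose $\ell=\Theta(\epsilon^{-1}\log^{-27}(1/\epsilon))$ so that this is at least $\epsilon$. An $\epsilon$-tester then distinguishes the two tilings with advantage at least $1/4$.

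**Noise.** Compare a noisy cut wire with a noisy intact wire. Under the distribution of the intact wire, the likelihood ratio is an average of $T$ independent variables. Each has mean 1 and variance $\rho^2/(\eta(1-\eta))\le1/\eta$. So the total variation distance is at most
$$\frac1{2\sqrt{\eta T}}\le\frac1{2Cw^2}.$$

By Remark 3.4, we can generate the noisy tile by exposing the status of each link independently with probability $1/(2Cw^2)$. For each share, with probability at least $1/2$, none of the links it affects is exposed. These $\ell$ events are independent.

If one of them occurs, the noisy tile is generated from the other $\ell-1$ shares. By Lemma 5.4, its distribution then does not depend on $b$. Therefore $\theta\le2^{-\ell}$, and Lemma 3.3(a) shows that $2^{\ell}/4$ queries are necessary. This completes the proof of Theorem 5.1. ∎
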